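\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Slope}{{\sf Slope}}
\newcommand{\Mon}{{\sf Mon}}
\newcommand{\Zero}{{\sf Zero}}
\newcommand{\Pos}{{\sf Pos}}
\newcommand{\Trans}{{\sf Trans}}
\newcommand{\Proof}{\noindent{\em Proof:} }
\newcommand{\QED}{\hspace*{\fill}$\Box$\medskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Parametric Systems with Slope Constraints in Several Variables:
Locality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems whose functional parameters have several real arguments and
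are specified by slope bounds on their linear combinations. Each bound
confines a gradient to a translate of a set from a finite family $\QQ$ of
closed convex sets, which have non-empty interior and are definable in real
arithmetic. Over the standard reals we prove a dichotomy. If the sets in $\QQ$
are boxes in a common coordinate system, then every such specification is
$\Psi$-local, checking quantifier-free invariants is decidable, and weakest
constraints on constant parameters can be computed in real arithmetic.
Otherwise all three properties fail for one fixed specification.
In the Euclidean plane undecidability persists for concrete data: for a
fixed finite set of rational points and a fixed polyhedral normed space, it is
undecidable whether given rational values extend to a $1$-Lipschitz map.
For Lipschitz bounds in any definable norm, we show how to compute
constraints which are weakest up to a factor $1+\varepsilon$ in the Lipschitz
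constants.
\end{abstract}

\section{Introduction}

A model of a controller usually contains functions about which little is
known, such as an inflow or an outside temperature.
Sofronie-Stokkermans \cite{param} (see also \cite{pms}) showed how to verify
such models and how to synthesize constraints on their parameters. Her method
is complete when the axioms for the functions are {\em local}, that is, when a
finite set of their instances suffices for each verification condition.
Her main numerical examples are monotone functions, and unary functions with
bounds on the values and slopes of their linear combinations
\cite{ki08,param}.

Two questions remain. Many parameters depend on more than one
quantity, so we want to know whether the method extends to slope bounds in
several variables. Also, locality is only a sufficient condition, so we want
to know whether another method could succeed where locality fails. We obtain the following answers,
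over the standard reals.

\begin{itemize}
\item {\em A dichotomy} (Theorem~\ref{main}). Fix a finite family $\QQ$ of
definable closed convex sets with non-empty interior. Consider all
finite sets of axioms which confine gradients of linear combinations to
translates of these sets. Four conditions are equivalent: all these theories
are $\Psi$-local; all have decidable ground satisfiability; all have
definable weakest constraints; the sets in $\QQ$ are boxes in a common
coordinate system. For Lipschitz bounds in a definable norm, the conditions
hold exactly when the space is isometric to $\ell_1^n$
(Theorem~\ref{lip-main}).

\item {\em The Lipschitz extension problem is undecidable}
(Theorem~\ref{extension}). There are a finite set $S\subseteq\Q^2$ and a
polyhedral normed space $Y$ such that no algorithm decides which rational maps
$S\to Y$ extend to $1$-Lipschitz maps on the Euclidean plane. If the unit ball
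of the plane is a rational polygon, the problem is decidable for all
rational polyhedral $Y$ exactly when the polygon has four or six sides. For the domain
$\ell_\infty^n$ this is so exactly when $n\le3$.

\item {\em Approximate synthesis is possible} (Theorem~\ref{approx}). For
Lipschitz bounds in any definable norm we can compute a constraint which
guarantees safety, and which is necessary for safety once the Lipschitz
constants are multiplied by $1+\varepsilon$.
\end{itemize}

The dichotomy is about the class of all theories over $\QQ$. Individual
theories can be local when the class is not. For instance, the theorems of
McShane \cite{mcshane} and Kirszbraun \cite{kirszbraun} say that a
$1$-Lipschitz map extends from any subset if it is real-valued, or if both
spaces are Euclidean.

It is classical that this extension property fails for other pairs of norms
\cite{schoenbeck}. Fefferman and Klartag \cite{fk} showed that the least
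$C^2$ norm of an extension is not determined by subsets of bounded size.
Neither result excludes an algorithm. Known undecidability results for
arithmetic with free symbols, such as \cite{halpern}, use axioms which
contain shifts like $x+1$. Slope axioms contain no such unit of length. Decision
procedures for sums of functions with constraints on derivatives are known
in one variable \cite{ki08,buriola}. We know of no earlier undecidability result
for the Lipschitz extension problem.

\smallskip
\noindent{\bf Structure of the paper.}
Section~\ref{prelim} defines the problems and states the dichotomy.
Section~\ref{encoding} shows how slope axioms can express functional
inequalities. Section~\ref{cases} proves the dichotomy and treats concrete
arguments. Section~\ref{lipschitz} contains the results on Lipschitz
functions, and Section~\ref{conclusions} lists open questions.

\subsection{Idea}

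\begin{example}\label{ex1}{\em
Let the inflow ${\sf in}$ and the outflow ${\sf out}$ of a tank depend on a
point of the Euclidean plane, for instance on the positions of two valves.
Suppose that ${\sf in}$, ${\sf out}$ and ${\sf in}-{\sf out}$ are
$1$-Lipschitz. Can $({\sf in},{\sf out})$ take the values $(0,0)$, $(1,0)$,
$(1,1)$ at the vertices of an equilateral triangle with side $1$?

All instances of the axioms at the three vertices are true. The center has
distance $r=1/\sqrt3$ from the vertices. There we need ${\sf in}\le r$,
${\sf in}-{\sf out}\ge1-r$ and ${\sf out}\ge1-r$, which gives $r\ge2/3$.
So the answer is no, and the refutation needs a point which the question does
not mention.}
\end{example}

\begin{example}\label{ex2}{\em
Let $\varphi$ be constant in direction $(0,1)$ and $\psi$ constant in
direction $(1,-1)$. If $\varphi=\psi$ on long segments of the lines $y=0$ and
$y=1$, then
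\[\varphi(t,0)=\varphi(t,1)=\psi(t,1)=\psi(t+1,0)=\varphi(t+1,0).\]
Equality on a horizontal segment can be enforced with finitely many
values. We require $u$ and $u+\varphi-\psi$ to be non-decreasing in direction
$(1,0)$ and to vanish at both ends. Thus three directions give us periodic
functions. A fourth direction also gives dilations.}
\end{example}

The reflection in Example~\ref{ex2} is familiar from the Dirichlet problem for
the wave equation \cite{john}. The difference between three and four
directions has an analogue for signal machines \cite{signal}. Our main
difficulty is that curved gradient sets are rigid. If a Euclidean Lipschitz
bound is attained along a segment, it fixes the whole gradient there, so
Example~\ref{ex2} cannot be used as it stands. We replace its equations by
inequalities whose slack dominates the squared gradient.

\section{Decision problems for slope axioms}\label{prelim}

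\subsection{Theories}

{\em Real arithmetic} is the first-order theory of the ordered field $\R$
with names for the real algebraic numbers. {\em Definable} means definable in
this language. Real arithmetic has effective quantifier elimination
\cite{tarski}. We add constants and $n$-ary function symbols
$f_1,f_2,\dots$. A {\em model} interprets them by real numbers and by
arbitrary functions $\R^n\to\R$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$
for the Euclidean inner product and norm, $\partial_v$ for the derivative
along $v$, and $s_+=\max(s,0)$.

\begin{definition}
A {\em gradient set} is a definable closed convex set $Q\subseteq\R^n$ with
non-empty interior. A {\em slope axiom} over $Q$ is a formula
\[\Slope_Q(h):\qquad \forall x,y\ \ h(y)-h(x)\le\sup_{p\in Q}\ip{p}{y-x},\]
where $h(x)=\sum_i a_if_i(x)+\ip{c}{x}$ has algebraic coefficients.
For a finite family $\QQ$ of gradient sets, a {\em $\QQ$-theory} is a finite
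set of slope axioms over members of $\QQ$.
\end{definition}

A Lipschitz function with $\nabla h\in Q$ almost everywhere satisfies
$\Slope_Q(h)$, as one sees by smoothing. For $n=1$ we obtain the slope bounds
of \cite{param}. If $Q$ is a cone, the axiom states monotonicity. If $Q$ is
the dual unit ball of a definable norm, it states that $h$ is $1$-Lipschitz.
A {\em Lipschitz theory} for this norm is a finite set of such axioms
with $c=0$.

\begin{definition}
$\QQ$ is {\em aligned} if there is a basis $v_1,\dots,v_n$ of $\R^n$ such that
every $Q\in\QQ$ has the form
$\{p\mid \ip{p}{v_j}\in J_j\text{ for all }j\}$ with closed, possibly
unbounded, intervals $J_j$.
\end{definition}

This is a first-order property of $\QQ$. Hence it is decidable, and the basis
can be chosen algebraic.

\subsection{Locality and verification problems}

For a ground formula $G$, let $T(G)$ be the set of tuples of terms which occur
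as arguments of some $f_i$. Let $\Psi$ map finite sets of such tuples to finite
sets of tuples of ground terms. We write $\K[\Psi(G)]$ for the set of instances
of a theory $\K$ with $x,y\in\Psi(T(G))$. Adapting \cite{cade05,tacas08} to
standard models, we call $\K$ {\em $\Psi$-local} if $\K\cup G$ and
$\K[\Psi(G)]\cup G$ are equisatisfiable for all $G$.

Declare some constants of $G$ to be parameters. The {\em weakest constraint}
is the set of their values for which $\K\cup G$ has no model. For
$\K=\emptyset$ it is definable and computable. To see this, replace the terms
$f_i(\dots)$ by new constants, add the congruence axioms for these terms, and
eliminate all constants except the parameters.

Consider a transition system whose initial condition, update relation and
safety property $\Phi$ are quantifier-free, and whose functions satisfy $\K$
and do not change. As in \cite{param}, invariant checking and bounded model
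checking reduce to the unsatisfiability of $\K\cup G$ for a ground formula $G$.
Conversely, $\K\cup G$ is unsatisfiable iff $z=0$ is an inductive invariant of the
system with initial condition $z=0$ and update $G\wedge z'=1$. It therefore
suffices to study ground formulae.

\begin{theorem}\label{main}
For a finite family $\QQ$ of gradient sets in $\R^n$ the following are
equivalent:
\begin{itemize}
\item[(1)] $\QQ$ is aligned.
\item[(2)] Every $\QQ$-theory is $\Psi$-local for some $\Psi$.
\item[(3)] Ground satisfiability is decidable for every $\QQ$-theory.
\item[(4)] For every $\QQ$-theory, all weakest constraints are definable.
\end{itemize}
If (1) holds, the weakest constraints are computable. If (1) fails, a single
$\QQ$-theory violates (2), (3) and (4).
\end{theorem}

The proof is given in Sections~\ref{case1} and~\ref{case2}.

\section{Expressing functional inequalities}\label{encoding}

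The letters $c$ and $C$ denote positive constants which may change from line to
line. We often use the following elementary fact, known as Glaeser's inequality:
\begin{equation}\label{glaeser}
\text{if $D\ge0$ is $C^2$ on $\R$, then $(D')^2\le CD$ on every bounded interval.}
\end{equation}
Indeed, let $M>0$ bound $|D'|$ and $|D''|$ within distance $1$ of the
interval. Then $0\le D(t-D'(t)/M)\le D(t)-D'(t)^2/(2M)$.

\subsection{Normal lines}

A {\em normal pair} of $Q$ is a pair $(v,\xi)$ with $v\ne0$ and
\[\{p\mid |p-(\xi-v)|\le|v|\}\ \subseteq\ Q\ \subseteq\
  \{p\mid\ip{p-\xi}{v}\le0\}.\]
Thus a ball inside $Q$ touches the boundary at $\xi$. If $Q\in\QQ$, we call $\R v$ a
{\em normal line} of $\QQ$.

\begin{lemma}\label{normals}
If $\QQ$ is not aligned, there are linearly independent vectors
$v_1,\dots,v_k$, $k\ge2$, such that they and $v_1+\dots+v_k$ span normal
lines. These vectors and the associated normal pairs can be chosen algebraic.
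\end{lemma}
\Proof We first show that a gradient set $Q$ is the intersection of the
half-spaces given by its normal pairs. Let $z\notin Q$. The segment from an
interior point $o$ to $z$ meets the boundary at a point $b$. Take interior points
$p_j\to b$, and let $\xi_j$ be a boundary point nearest to $p_j$. Then
$(\xi_j-p_j,\xi_j)$ is a normal pair and $\xi_j\to b$. Along a subsequence, the unit
vectors in the directions $\xi_j-p_j$ converge to an outer normal $v$ of $Q$ at $b$.
Since $\ip{o-b}{v}<0$, we have $\ip{z-b}{v}>0$. So one of the half-spaces
excludes $z$.

It follows that $\QQ$ is aligned if its normal lines are linearly
independent. Otherwise a minimal dependent set of lines gives the required
vectors. Their existence is a first-order statement, so it holds over the
real algebraic numbers. \QED

\subsection{Monotonicity systems}

For the rest of this section fix finitely many normal lines of $\QQ$, given by
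algebraic normal pairs. Assume that they span a space $W$ of dimension
$k\ge2$. A non-zero vector on one of these lines is {\em admissible}.

\begin{definition}
A function $g:W\to\R$ is {\em strongly monotone along $v$} if it is Lipschitz
and, for some $c>0$,
\begin{equation}\label{strong}
\partial_v g\ \ge\ c\,|\nabla g|^2\quad\text{almost everywhere.}
\end{equation}
A {\em monotonicity system} consists of finitely many conditions $\Mon_v(g)$
and equations $g(p)=0$. Here $g$ ranges over rational linear combinations of function
symbols, $v$ over admissible vectors and $p$ over $W$. A {\em solution} is an
interpretation on $W$ which satisfies the equations and makes $g$ non-decreasing along
$v$ for each condition $\Mon_v(g)$. It is {\em strong} if each such $g$ is strongly
monotone along $v$.
\end{definition}

Up to the value of $c$, inequality (\ref{strong}) is preserved by sums and by
affine changes of coordinates.

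\begin{lemma}\label{transfer}
The conditions $\Mon_v(g)$ of a system can be translated into a $\QQ$-theory
$\K$ with the following properties.
\begin{itemize}
\item[(a)] Every model of $\K$ and of the equations restricts to a solution.
\item[(b)] Let $F$ be a strong solution and $P$ the orthogonal projection onto
$W$. Then $\varepsilon F\circ P$ is a model of $\K$ and of the equations for
all small $\varepsilon>0$.
\end{itemize}
\end{lemma}
\Proof The condition $\Mon_{-v}(g)$ is the same as $\Mon_v(-g)$, and positive factors of $v$ do not matter.
So we may assume that $(v,\xi)$ is one of the fixed normal pairs, belonging to
$Q\in\QQ$. Translate $\Mon_v(g)$ into
\begin{equation}\label{translation}
\Slope_Q(\ip{\xi}{x}-g(x)).
\end{equation}
For $y=x+sv$ with $s\ge0$, the supremum in the axiom is $s\ip{\xi}{v}$. Hence
$g(y)\ge g(x)$, which proves (a). For (b), note that $g\circ P$
satisfies (\ref{strong}) on $\R^n$ if $g$ does on $W$. Its gradient $q$ therefore satisfies
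$|v-\varepsilon q|^2=|v|^2-2\varepsilon\ip{v}{q}+\varepsilon^2|q|^2\le|v|^2$
for $\varepsilon\le2c$. Thus $\xi-\varepsilon q\in Q$ almost everywhere. \QED

The next lemma lets us check (\ref{strong}) on bounded sets only.

\begin{lemma}\label{localize}
Let $E\subseteq W$ be a closed ellipsoid. Let $h_1,\dots,h_r$ be locally
Lipschitz functions which satisfy (\ref{strong}) on a neighborhood of $E$, and
assume that all $h_i-h_1$ are Lipschitz. Then there is a function $w$,
vanishing on $E$, such that all $h_i+w$ are strongly monotone along $v$.
\end{lemma}
\Proof We may assume that $E$ is the unit ball and that (\ref{strong}) holds for
$|x|\le b$, where $b>1$. Put $\theta(s)=(1-1/s)_+$ and
$U(x)=\ip{v}{x}\,\theta(|x|^2)$. Then $\nabla U=Jv$ with
$J=\theta\,{\rm Id}+2\theta'xx^{\sf T}$. This matrix is symmetric, with
eigenvalues in $[\theta(|x|^2),2]$. Hence
$\partial_vU=\ip{v}{Jv}\ge|\nabla U|^2/2$, and
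$\partial_vU\ge\theta(b^2)|v|^2$ for $|x|\ge b$.

Let $\chi$ be a Lipschitz function with compact support which equals $1$ for
$|x|\le b$. Put $w=(\chi-1)h_1+MU$. Then $h_i+w=(h_i-h_1)+\chi h_1+MU$ is
Lipschitz. For $|x|\le b$ it equals $h_i+MU$, so it satisfies
(\ref{strong}). For $|x|\ge b$ its derivative along $v$ is at least $1$ if $M$
is large. \QED

\subsection{Equations and inequalities on a segment}

A {\em rail} is an affine map $r:\R\to W$ whose derivative $r'$ is admissible.
Complete $r'$ to a basis $r',w_1,\dots,w_{k-1}$ of admissible vectors. We use
the coordinates $(t,y)$ given by $x=r(t)+\sum_jy_jw_j$. In what follows $I$ is
a compact interval. Every use of a construction introduces its own new
symbols, so strong solutions of different constructions can be combined.

The system $\Zero(g,r,I)$ has a new symbol $u$. It consists of
$\Mon_{r'}(u)$, $\Mon_{r'}(u+g)$, and the equations $u=0$ and $g=0$ at both ends
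of $r(I)$.

\begin{lemma}\label{zero}
(a) In every solution of $\Zero(g,r,I)$, the function $g$ vanishes on $r(I)$.

(b) Let $g$ be Lipschitz on $W$ and $C^3$ near $r(I)$. Assume that $g$ and
$\nabla g$ vanish at $r(t)$ for $t$ near $I$. Then $g$ extends to a strong
solution.
\end{lemma}
\Proof (a) Both $u$ and $u+g$ are monotone on the segment and vanish at its
ends.

(b) The $C^2$ function $\partial_{r'}g$ also vanishes with its gradient at
$r(t)$ for $t$ near $I$. By Taylor's formula, $|\nabla g|\le C|y|$ and
$|\partial_{r'}g|\le C|y|^2$ near $r(I)$. Put $u=(C+1)\,t\,|y|^2$. Near $r(I)$,
both $u$ and $u+g$ have derivative at least $|y|^2$ along $r'$, and their
gradients are $O(|y|)$. Apply Lemma~\ref{localize} to $u$ and $u+g$, with a
thin ellipsoid containing $r(I)$. \QED

The system $\Pos(g,r,I)$ has new symbols $s_j^+,s_j^-$ for $1\le j<k$. It consists of
\[\Mon_{\pm w_j}(s_j^\pm),\qquad \Zero(s_j^\pm,\,r\mp2w_j,\,I),\qquad
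  \Zero\Bigl(g-\sum_j(s_j^++s_j^-),\,r,\,I\Bigr).\]

\begin{lemma}\label{pos}
(a) In every solution of $\Pos(g,r,I)$ we have $g\ge0$ on $r(I)$.

(b) Let $g$ be Lipschitz on $W$ and $C^4$ near $r(I)$. Assume that
$g\ge c|\nabla g|^2$ at $r(t)$ for $t$ near $I$. Then $g$ extends to a strong
solution.
\end{lemma}
\Proof (a) For $t\in I$ we have
$s_j^\pm(r(t))\ge s_j^\pm(r(t)\mp2w_j)=0$, and $g(r(t))$ is the sum of the
values $s_j^\pm(r(t))$.

(b) For $t$ near $I$ put
\[a_j(t)=\frac{\partial_{w_j}g(r(t))}{2M},\qquad
  b(t)=g(r(t))-M\sum_ja_j(t)^2 .\]
For large $M$ we have $|a_j|\le1$ and, by the assumption on $g$, $b\ge0$.
Multiply $a_j$ and $b$ by a $C^3$ cutoff function with values in $[0,1]$ which
equals $1$ near $I$. They are then $C^3$ on $\R$ and satisfy the same bounds.
Define
\[s_j^\pm=M\,\bigl(\pm(y_j+a_j(t))\bigr)_+^2+\frac{b(t)\,(1\pm y_j)_+^4}{2(k-1)}.\]
Both summands satisfy (\ref{strong}) along $\pm w_j$ on bounded sets:
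\begin{itemize}
\item With $z=(\pm(y_j+a_j))_+$, the first has derivative $2Mz$ along
$\pm w_j$. Its squared gradient is $O(z^2)$, hence $O(z)$.
\item With $z=(1\pm y_j)_+$, the second has derivative $2bz^3/(k-1)$. Its
squared gradient is $O((b')^2z^8+b^2z^6)$, hence $O(bz^3)$ by (\ref{glaeser}).
\end{itemize}
Use Lemma~\ref{localize} to make each $s_j^\pm$ strongly monotone, without
changing it on a ball which has all segments of the system in its interior.

Inside this ball, $s_j^\pm$ vanishes where $\pm y_j\le-1$. So
Lemma~\ref{zero}(b) applies to $\Zero(s_j^\pm,r\mp2w_j,I)$. Near $r(I)$ the sum of
all $s_j^\pm$ is
\[M\sum_j(y_j+a_j(t))^2+b(t)\sum_j\frac{(1+y_j)^4+(1-y_j)^4}{2(k-1)} .\]
This function is $C^3$. At $y=0$ its value is $g(r(t))$ and its derivative
along $w_j$ is $2Ma_j=\partial_{w_j}g$. So Lemma~\ref{zero}(b) also applies to
the last part of the system. \QED

\subsection{Inequalities between different points}

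Fix an admissible vector $e$ and a linear form $\tau$ on $W$ with
$\tau(e)=1$. Let $T:\R\to\R$ be affine and non-constant. A {\em route} for $T$
over $I$ consists of rails $r_0,\dots,r_m$ and admissible vectors
$v_1,\dots,v_m$ such that:
\begin{itemize}
\item $r_0(t)=te$ and $r_m(t)=T(t)e$;
\item $v_i$ is not parallel to $r_{i-1}'$;
\item $r_i(t)-r_{i-1}(t)$ is a multiple of $v_i$ for all $t$, with a
non-negative factor for $t\in I$.
\end{itemize}
Given a route, the system $\Trans(g,h,T,I)$ has new symbols
$\varphi_1,\dots,\varphi_m$. With $\varphi_0=g$ and $\varphi_{m+1}=h$, it
consists of
\[\Mon_{v_i}(\varphi_i)\quad(1\le i\le m),\qquad
  \Pos(\varphi_{i+1}-\varphi_i,\,r_i,\,I)\quad(0\le i\le m).\]

\begin{lemma}\label{trans}
(a) In every solution of $\Trans(g,h,T,I)$ we have $g(te)\le h(T(t)e)$ for all
$t\in I$.

(b) Let $g=A\circ\tau$ and $h=B\circ\tau$, where $A,B$ are Lipschitz and $C^4$
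on $\R$. Assume that the slack $D(t)=B(T(t))-A(t)$ satisfies
$D\ge c\,(A')^2$ near $I$. Then $g,h$ extend to a strong solution.
\end{lemma}
\Proof (a) For $t\in I$,
\[\varphi_0(r_0(t))\le\varphi_1(r_0(t))\le\varphi_1(r_1(t))
\le\varphi_2(r_1(t))\le\dots\le\varphi_{m+1}(r_m(t)).\]

(b) Replace $D$ by $\chi D+1-\chi$, where $\chi$ is a $C^4$ cutoff function
which equals $1$ near $I$ and is supported where the assumption holds. Since $A'$ is bounded, we then have
$D\ge c(A')^2$ on all of $\R$.

For $1\le i\le m$ choose an affine function $\tau_i$ which is constant along
$v_i$ and satisfies $\tau_i(r_{i-1}(t))=t$. Then also $\tau_i(r_i(t))=t$. Let
$E$ be a ball with all segments $r_i(I)$ in its interior. Choose an affine
function $\eta_i$ with $\partial_{v_i}\eta_i>0$ and
$|(m+1)\eta_i-i|\le1/3$ on $E$. Put
\[\varphi_i=A\circ\tau_i+\eta_i\cdot(D\circ\tau_i).\]
Near $r_0(I)$ and $r_m(I)$, respectively, $\varphi_0$ and $\varphi_{m+1}$ have the same
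form, with $\tau_0=\tau$, $\eta_0=0$, $\tau_{m+1}=T^{-1}\circ\tau$ and
$\eta_{m+1}=1$.

By (\ref{glaeser}) we have $|\nabla\varphi_i|^2\le C\,(D\circ\tau_i)$ on
bounded sets. For $1\le i\le m$, the derivative $\partial_{v_i}\varphi_i$ is a
positive multiple of $D\circ\tau_i$. So Lemma~\ref{localize} makes $\varphi_i$
strongly monotone without changing it on $E$. Finally, for $0\le i\le m$ and $t$ near $I$, we have
\[\varphi_{i+1}-\varphi_i\ \ge\ \frac{D(t)}{3(m+1)}\ \ge\
  c\,|\nabla(\varphi_{i+1}-\varphi_i)|^2\qquad\text{at }r_i(t).\]
Thus Lemma~\ref{pos}(b) applies. \QED

In all three systems, the interval $I$ affects only the points at which
equations are imposed. The theory given by Lemma~\ref{transfer} does not
depend on $I$.

\section{Verification and synthesis with slope axioms}\label{cases}

\subsection{Case 1: The gradient sets are aligned}\label{case1}

We show that (1) implies the other statements of Theorem~\ref{main}. This is
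the easy direction. It combines the linear interpolation of \cite{ki08} with
instantiation on a grid, as used for arrays in \cite{bms}.

\medskip
\Proof Use coordinates with respect to the basis $v_1,\dots,v_n$. The axiom
$\Slope_Q(h)$ holds iff, for each $j$, all difference quotients of $h$ along
$v_j$ lie in $J_j$. For sufficiency, move from $x$ to $y$ one coordinate at
a time. Hence a $\QQ$-theory $\K$ says that the difference quotients of
$F=(f_1,\dots,f_d)$ along $v_j$ lie in a certain convex set
$A_j\subseteq\R^d$.

Let $\Psi(T)$ consist of all tuples whose $j$-th coordinate, for each $j$, is $0$, $1$, or the
$j$-th coordinate of a member of $T$. In a model of $\K[\Psi(G)]\cup G$ these
tuples denote a rectangular grid. The difference quotients along its edges in
direction $v_j$ lie in $A_j$. In particular, we can choose $u_j\in A_j$.

Let $\tilde F$ be the multilinear interpolation of $F$ on each cell. Its difference
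quotients along $v_j$ are convex combinations of those along the edges. Let
$\pi$ clamp each coordinate to the range of the grid. Then
$x\mapsto\tilde F(\pi x)+\sum_j(x-\pi x)_j\,u_j$ is a model of $\K$ which agrees
with $F$ on the grid. It therefore satisfies $G$, with the same values of the
constants.

This proves (2). It also shows that $\K\cup G$ and the ground formula
$\K[\Psi(G)]\cup G$ have the same weakest constraint. Statements (3) and (4) and
computability follow. \QED

\subsection{Case 2: The gradient sets are not aligned}\label{case2}

We complete the proof of Theorem~\ref{main}.

\medskip
\Proof Take $v_1,\dots,v_k$ from Lemma~\ref{normals} and put
$e=v_1+\dots+v_k$. The rails $r_i(t)=te+v_1+\dots+v_i$ form a route for
$T(t)=t+1$ over every interval. For a function symbol $\gamma$ and constants
$\delta,L$, consider the system
\[\Zero(\gamma,\,r_0,\,[\delta,1-\delta])\ \cup\
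  \Trans(-2\gamma,\,-\gamma,\,T,\,[0,L]).\]
Let $\K$ be its theory, which does not depend on $\delta$ and $L$. Let $G_0$ be
the conjunction of its equations with $0<\delta<1/2$ and $L\ge1$. We claim:
\begin{itemize}
\item[(i)] In a model of $\K\cup G_0$, if $0\le t\le L$ and $\gamma(te)>0$,
then $t$ has distance less than $\delta$ from $\N$.
\item[(ii)] For all $0<\delta<1/2$ and $L\ge1$ there is a model of $\K\cup G_0$
with $\gamma(te)>0$ for all $t\in\N$.
\end{itemize}
For (i), Lemmas~\ref{zero} and~\ref{trans} give $\gamma(te)=0$ on
$[\delta,1-\delta]$ and $\gamma((t+1)e)\le2\gamma(te)$ on $[0,L]$. Now use
induction on the integer part of $t$. For (ii), put $\gamma=\beta\circ\tau$.
Here $\beta\ge0$ is smooth and $1$-periodic, positive on $\Z$, and zero at
distance at least $\delta/2$ from $\Z$. The slack in Lemma~\ref{trans} is
$D=\beta$, and $A=-2\beta$. By (\ref{glaeser}) and Lemmas~\ref{zero}
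and~\ref{trans} we obtain a strong solution. Lemma~\ref{transfer} turns it
into a model.

{\em Failure of (3).} Let $p\in\Z[t_1,\dots,t_m]$ have degree $d\ge1$, and let
$a$ be the sum of the absolute values of its coefficients. Let $G_p$ be
\[G_0\ \wedge\ \bigwedge_i\bigl(0\le t_i\le L\wedge\gamma(t_ie)>0\bigr)\ \wedge\
  |p(t_1,\dots,t_m)|+\delta\,a\,d\,(L+1)^d<1 .\]
In a model of $\K\cup G_p$, round each $t_i$ to the nearest integer. By (i) and
the mean value theorem, $p$ has absolute value less than $1$ at the resulting
point, so it vanishes there. Conversely, a zero of $p$ in $\N^m$ gives a model
by (ii), with $L$ large and $\delta$ small. The existence of such a zero is
undecidable \cite{matiyasevich}.

{\em Failure of (4) and (2).} Let $G$ be
$G_0\wedge\delta=\frac14\wedge0\le t\le L\wedge\gamma(te)>0$, with parameter $t$.
Then $\K\cup G$ is satisfiable for all $t\in\N$ and for no
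$t\in\N+\frac12$. A definable subset of $\R$ is a finite union of intervals, so
none separates these two sets. Hence (4) fails. Now suppose that $\K$ is
$\Psi$-local. Adding an equation $t=q$ with $q\in\Q$ does not change $T(G)$. So the
definable set of all $t$ for which $\K[\Psi(G)]\cup G$ is satisfiable would
separate the two sets. \QED

\subsection{Case 3: Four coplanar normal lines; concrete arguments}\label{case3}

The reduction above uses symbolic arguments and non-linear ground formulae.
With a fourth normal line in a plane we need neither.

\begin{theorem}\label{concrete}
Assume that $\QQ$ has four distinct coplanar normal lines, given by rational
normal pairs. Then there are a $\QQ$-theory $\K$ with rational coefficients
and a finite set $S\subseteq\Q^n$ with the following property. Among the
conjunctions $G$ of rational linear equations and inequalities in which all
arguments of functions belong to $S$, those for which $\K\cup G$ is
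satisfiable do not form a recursively enumerable set.
\end{theorem}
\Proof {\em Step 1: A problem about matrices.}
Apply the standard reduction to the modified Post correspondence problem
\cite[Section~8.5]{hu} to a universal Turing machine. We obtain fixed pairs of
words $(\alpha_i,\alpha_i')$, $1\le i\le q$. Call a further pair
$(\alpha_0,\alpha_0')$ {\em unsolvable} if
$\alpha_0\alpha_{i_1}\cdots\alpha_{i_j}\ne\alpha'_0\alpha'_{i_1}\cdots\alpha'_{i_j}$
for all sequences $\omega=i_1\dots i_j$ over $\{1,\dots,q\}$, $j\ge0$. The
unsolvable pairs are not recursively enumerable.

We use a familiar translation into matrices (cf.\ \cite{bc}). Read words over
$\{1,\dots,a\}$ as numbers in base $a+1$. Represent a pair of words with values
$x,y$ by the vector $(1,x,y,x^2,xy,y^2)$. Appending $(\alpha_i,\alpha_i')$ multiplies this
vector by an integer matrix $M_i$, and $(x-y)^2-1$ is a linear form $\ell$ of
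the vector. Let $h_0$ represent $(\alpha_0,\alpha_0')$ and put
$M_\omega=M_{i_j}\cdots M_{i_1}$. The pair is unsolvable iff
$\ell(M_\omega h_0)\ge0$ for all $\omega$.

\smallskip
{\em Step 2: Routes for contractions.}
Let $W$ be the plane of the four lines. Take two neighboring lines as axes.
In suitable rational coordinates, the other two are spanned by $(1,-1)$ and
$(\lambda,-1)$, with $0<\lambda<1$. Put $e=(1,0)$. For $s,b\ge0$, the moves
\[(s,0)\to(0,s)\to(\lambda s,0)\qquad\text{and}\qquad(s,0)\to(s,b)\to(s+b,0)\]
follow admissible directions. By composing them we get a route over $[0,1]$ for
every map $t\mapsto\lambda^mt+b$. Choose $\mu=\lambda^m$ and rational $b_i$
so that the maps $T_i(t)=\mu t+b_i$, $1\le i\le q$, send $[0,1]$ to pairwise
disjoint subintervals of $(0,\frac14)$. Put
$T_\omega=T_{i_j}\circ\dots\circ T_{i_1}$. Choose a rational $\rho>0$ with
$\rho\|M_i\|\le\mu^5$ for all $i$.

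\smallskip
{\em Step 3: The system.}
We use symbols $\gamma$ and $H=(H_1,\dots,H_6)$, and abbreviate the argument
$te$ to $t$. By means of $\Trans$ and $\Pos$ we require, for all
$t\in[0,1]$ and all $i$,
\begin{align}
-\gamma(t)&\le-\gamma(T_it),\label{s1}\\
\pm\rho\,(M_iH(t))_l-\gamma(t)&\le\pm H_l(T_it)\qquad(1\le l\le6),\label{s2}\\
0&\le\ell(H(t)).\label{s3}
\end{align}
Let $\K$ be the theory of this system. Let $G$ consist of its equations and of
$\gamma(\frac12)=0$, $H(\frac12)=\varepsilon h_0$, $\varepsilon>0$, where
$\varepsilon$ is a constant. Neither $\K$ nor the set $S$ of arguments
depends on $h_0$.

Suppose that $\K\cup G$ has a model. By (\ref{s1}),
$\gamma(T_\omega\frac12)\le0$ for all $\omega$. By (\ref{s2}) and induction,
$H(T_\omega\frac12)=\varepsilon\rho^{|\omega|}M_\omega h_0$. By (\ref{s3}) the
pair is unsolvable.

\smallskip
{\em Step 4: The model.}
Suppose that the pair is unsolvable. The function
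$\beta(t)=(1-(4t-2)^2)_+^6$ is $C^5$ and has support $[\frac14,\frac34]$.
Moreover $\beta(\frac12)=1$ and $\beta'(\frac12)=0$. Define functions on $\R$ by
\[H=\sum_\omega\rho^{|\omega|}\,(\beta\circ T_\omega^{-1})\,M_\omega h_0,
\qquad
\gamma=\sum_\omega\mu^{5|\omega|}\,(\beta'\circ T_\omega^{-1})^2 ,\]
and extend them to $W$ by composing with $\tau$.
The supports $T_\omega[\frac14,\frac34]$ are pairwise disjoint. In each series,
the sum of the terms with $|\omega|=j$ has $C^4$ norm $O(\mu^j)$. So $H$ and
$\gamma$ are $C^4$ with compact support. For $t$ near $[0,1]$, only sequences
ending in $i$ contribute at $T_it$. Hence
\[H(T_it)=\rho M_iH(t),\qquad\gamma(T_it)=\mu^5\gamma(t).\]
On the support belonging to $\omega$ we have
$|H'|^2\le C\mu^{8|\omega|}(\beta'\circ T_\omega^{-1})^2\le C\gamma$, with $C$
independent of $\omega$. Also $(\gamma')^2\le C\gamma$ by (\ref{glaeser}).

The slack is $(1-\mu^5)\gamma$ in (\ref{s1}) and $\gamma$ in (\ref{s2}), so
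Lemma~\ref{trans}(b) applies. Since the pair is unsolvable, $\ell(H)\ge0$ on
$\R$. By (\ref{glaeser}), Lemma~\ref{pos}(b) applies to (\ref{s3}). We obtain
a strong solution with $\gamma(\frac12)=0$ and $H(\frac12)=h_0$.
Lemma~\ref{transfer}(b) gives a model of $\K\cup G$. \QED

\noindent{\bf Comment 1.} The model in Step~4 can be chosen with rational
$\varepsilon$ and with rational values at all rational points. First, $H$,
$\gamma$ and their derivatives are rational at rational $t$, because at most one
term of each series contributes. In Lemmas~\ref{localize}--\ref{trans}, choose
all constants, affine functions and coordinate changes rational. Choose
the cutoff functions piecewise polynomial over $\Q$. Every new value at a
rational point is then obtained from rational numbers by field operations and
by $s\mapsto s_+$.

\smallskip
\noindent{\bf Comment 2.} If the pair is solvable, Step~3 refutes
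$\K\cup G$ with finitely many instances. So Theorem~\ref{concrete} also holds
if models over arbitrary real closed fields are allowed. The reduction in
Case~2 uses the standard reals.

\section{Lipschitz functions}\label{lipschitz}

In this section $X=(\R^n,\|\cdot\|)$ has a definable norm and $Q$ is its dual
unit ball.

\subsection{Eliminating the linear terms}

The axioms (\ref{translation}) contain a term $\ip{\xi}{x}$, which Lipschitz
theories do not allow. We show that it can be simulated on any ball.

\begin{lemma}\label{identity}
There are a Lipschitz theory $\K_0$ for symbols $z=(z_1,\dots,z_n)$ and a finite set
$P_0\subseteq\Q^n$ with the following properties. The map $z(x)=x$ is a model
of $\K_0$. For every $r>0$, a model of $\K_0$ which fixes the points of $rP_0$
fixes all $x$ with $\|x\|\le r$.

If $X$ is the Euclidean plane, or its unit ball is a rational polytope, then $\K_0$
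can be chosen with rational coefficients.
\end{lemma}
\Proof For $v\ne0$ choose $\xi_v\in Q$ with $\ip{\xi_v}{v}=\|v\|$, algebraic
if $v$ is rational. Let $\Lambda\subseteq\Q^n$ be a lattice. The directions of the
vectors in a class of $\Lambda/2\Lambda$ are dense. Hence the corresponding $\xi_v$ span $\R^n$:
if $w\ne0$ and the direction of $v$ is close to that of $w$, then
$\ip{\xi_v}{w}>0$.

In each non-zero class choose $n$ vectors $v$ with linearly
independent $\xi_v$. Let $\K_0$ state that $\ip{\xi_v}{z}$ is $1$-Lipschitz for
each chosen $v$. If a model $z$ fixes $x-sv$ and $x+sv$, then this bound is attained
between the two points. It follows that $\ip{\xi_v}{z(x)}=\ip{\xi_v}{x}$.

Let $R$ bound the norms of the chosen vectors, and put
$P_0=\{p\in\Lambda\mid\|p\|\le1+R\}$. By scaling we may assume $r=1$. We show by
induction that $z$ fixes all points of $2^{-j}\Lambda$ of norm at most
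$1+2^{-j}R$. Let $x=2^{-j-1}u$ with $u\in\Lambda\setminus2\Lambda$ and
$\|x\|\le1+2^{-j-1}R$. For each chosen $v$ in the class of $u$, the points
$x\pm2^{-j-1}v$ are fixed by the induction hypothesis. Hence $z(x)=x$. Since
$z$ is continuous, it fixes the unit ball.

For a rational polytope, let the $\xi_v$ be vertices of $Q$. For the Euclidean plane, take
$\Lambda=3\Z\times4\Z$ and the vectors $(3,\pm4)$, $(15,\pm8)$, $(48,\pm20)$.
Their lengths are $5$, $17$ and $52$. \QED

We can now modify the constructions of Section~\ref{cases}. Replace
$\ip{\xi}{x}$ by $\ip{\xi}{z(x)}$ in (\ref{translation}), add $\K_0$ to the
theory, and add the equations $z(rp)=rp$, $p\in P_0$, to the ground formula.
The models we constructed remain models, with $z(x)=x$. Conversely, every
model satisfies the conditions $\Mon_v(g)$ in the ball of radius $r$. Parts (a)
of Lemmas~\ref{zero}--\ref{trans} use these conditions only in the convex hull
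of the segments involved. So it suffices to take $r=CL$ in Case~2, and
a fixed rational $r$ in Case~3.

\begin{theorem}\label{lip-main}
If $X$ is linearly isometric to $\ell_1^n$, every Lipschitz theory is
$\Psi$-local and has decidable ground satisfiability and computable weakest
constraints. For every other definable norm there is a Lipschitz theory which is not
$\Psi$-local for any $\Psi$, has undecidable ground satisfiability, and has a weakest
constraint which is not definable.
\end{theorem}
\Proof The family $\{Q\}$ is aligned iff $Q$ is a parallelotope, that is, iff $X$ is
linearly isometric to $\ell_1^n$. Apply Case~1, or Case~2 with the modification
above. \QED

\subsection{The extension problem}

Let $Y\subseteq\ell_\infty^N$ be a linear subspace defined over $\Q$, and let
$S\subseteq\Q^n$ be finite. We denote by ${\sf Ext}(X,Y,S)$ the set of maps
$S\to Y\cap\Q^N$ which extend to a $1$-Lipschitz map $X\to Y$.

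The linear combinations in a Lipschitz theory $\K$ form a linear map
$\Theta:\R^d\to\ell_\infty^N$. A map $F_0:S\to\R^d$ extends to a model of $\K$
iff $\Theta F_0$ extends to a $1$-Lipschitz map into $Y_\K=\Theta\R^d$. Indeed,
such a map can be lifted pointwise.

\begin{theorem}\label{extension}
\begin{itemize}
\item[(a)] Let $X$ be $\ell_2^n$ with $n\ge2$, or $\ell_\infty^n$ with
$n\ge4$, or a plane whose unit ball is a rational polygon with at least eight
sides. Then there are $Y$ and $S$ such that ${\sf Ext}(X,Y,S)$ is not
recursively enumerable.
\item[(b)] Let $X$ be $\ell_1^n$, or $\ell_\infty^n$ with $n\le3$, or a plane
whose unit ball is a rational polygon with four or six sides. Then
${\sf Ext}(X,Y,S)$ is decidable, uniformly in $Y$ and $S$.
\end{itemize}
\end{theorem}
\Proof (a) Coordinate projections have norm one in $\ell_2^n$ and
$\ell_\infty^n$. So it suffices to treat $\ell_2^2$, the polygons and
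$\ell_\infty^4$.

In the two planar cases $Q$ has four normal lines with rational normal pairs. For
the disc we use rational unit vectors, and for a polygon the midpoints of edges.
Apply the construction of Theorem~\ref{concrete}, modified as above. We obtain a
rational Lipschitz theory $\K$, a set $S$, and a formula $G$ for each pair of
words. Put $Y=Y_\K$. By Comment~1, the pair is unsolvable iff there are a
rational $\varepsilon$ and a rational map $F_0:S\to\R^d$ which satisfy $G$ and for which
$\Theta F_0\in{\sf Ext}(X,Y,S)$. If ${\sf Ext}(X,Y,S)$ were recursively
enumerable, the unsolvable pairs would be as well.

For $\ell_\infty^4$, each $v\in\{-1,1\}^4$ is normal to a facet of $Q$ with
center $\xi=v/4$. Axiom (\ref{translation}) implies that $g$ is
non-decreasing along $v$. Conversely, it holds for small positive multiples of any
Lipschitz $g$ with this property, because $Q$ coincides with a half-space near
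$\xi$. The map $\pi(x)=\frac12(x_1-x_2,x_3-x_4)$ sends suitable sign vectors to
$(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$. Its kernel is spanned by the sign vectors
$(1,1,1,1)$ and $(1,1,-1,-1)$.

Take the planar system of Theorem~\ref{concrete} for these four directions. Lift its
directions to sign vectors, and lift its points by a rational linear section of $\pi$.
Require each of its function symbols to be monotone in both senses along the two
kernel vectors. Models then factor through $\pi$ and give planar solutions.
Strong planar solutions, composed with $\pi$ and scaled, give models. Only segments in a fixed bounded
set are used, so Lemma~\ref{identity} removes the linear terms. We conclude as
before.

\smallskip
(b) Case~1 covers the spaces isometric to $\ell_1^n$. The hexagons and
$\ell_\infty^3$ remain. There the vertices of the unit ball lie on $n+1$ lines,
spanned by a rational basis $v_1,\dots,v_n$ and by its sum. Scale the basis so that
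its lattice contains $S$. The simplices with vertices
$p,\ p+v_{\sigma(1)},\ p+v_{\sigma(1)}+v_{\sigma(2)},\dots$, for lattice points
$p$ and permutations $\sigma$, triangulate $\R^n$. Each of them has an edge parallel
to each of the $n+1$ lines.

Let $B$ be a rational closed ball of $X$ containing $S$. Ask for values in $Y$ at
the vertices of the simplices meeting $B$, which extend the given map and are
$1$-Lipschitz on these edges. This is a rational linear program, and it is
feasible if an extension exists. Conversely, interpolate a feasible solution
linearly on each simplex. The derivative maps the vertices of the unit ball into the unit ball of
$Y$, so the result is $1$-Lipschitz on $B$. Compose it with a $1$-Lipschitz
retraction onto $B$. In $\ell_\infty^3$ we clamp the coordinates. In a normed
plane, every closed ball is a $1$-Lipschitz retract \cite{karlovitz}. \QED

\subsection{Constraints which are weakest up to $1+\varepsilon$}

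Let $\K^\varepsilon$ be the Lipschitz theory $\K$ with the constant $1$
replaced by $1+\varepsilon$. With this tolerance, a bounded number of extra points
suffices, wherever the arguments lie. The proof uses standard smoothing and
cutoff arguments. Fefferman \cite{fefferman} proved results of this
kind for $C^m$ norms.

\begin{lemma}\label{net}
Given a Lipschitz theory $\K$, a number $m$ and a rational $\varepsilon>0$, one can compute $m^*$ with
the following property. Every set $S\subseteq X$ of at most $m$ points lies in
a set $S^*$ of at most $m^*$ points such that every $1$-Lipschitz map
$f:S^*\to Y_\K$ agrees on $S$ with a $(1+\varepsilon)$-Lipschitz map
$X\to Y_\K$.
\end{lemma}
\Proof It suffices to obtain the constant $(1+\varepsilon)^{4m}$ for $\varepsilon\le1$. Fix an integer
$R\ge\exp(1/\varepsilon)$. On any interval $[s,Rs]$ a function $\theta$ can pass from $0$ to $1$, or from $1$
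to $0$, with $|\theta'(t)|\le\varepsilon/t$. The
{\em cutoff} $F(p)+\theta(\|x-p\|)(F(x)-F(p))$ of a map $F$ has at most
$1+\varepsilon$ times the Lipschitz constant of $F$.

We use induction on $m$. For one point take a constant map. Otherwise scale $S$ to
diameter $1$, and put $\delta_j=(4R^2)^{-j}$. For some $1\le j\le m^2$, no
distance in $S$ lies in $(\delta_{j+1},\delta_j]$. So $S$ splits into at least
two clusters of diameter at most $\delta_{j+1}$, more than $\delta_j$ apart. Choose
a point $p_i$ in each cluster.

By McShane's theorem, applied to coordinates, any $1$-Lipschitz map $f$ into $Y_\K$ has a
$C_0$-Lipschitz extension $\tilde f$, with $C_0\ge1$ computable from $\K$. Put
$r=\varepsilon\delta_j/(2C_0)$ and $\eta=\varepsilon r/(2n(C_0+1))$. Let $S^*$
consist of the sets given by induction for the clusters, and of an $\eta$-net
of the ball $B(p_1,R+1)$. Its size has a computable bound.

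Let $F(x)$ be the mean of $\tilde f$ over $B(x,r)$. On $B(p_1,R+1)$, each
of the $N$ coordinates of $\tilde f$ differs by at most $(C_0+1)\eta$ from a $1$-Lipschitz
function, namely the McShane extension of that coordinate of $f$. The mean of a function
bounded by $b$ is $(2nb/r)$-Lipschitz, by comparing the volumes of nearby balls.
So $F$ is $(1+\varepsilon)$-Lipschitz on $B(p_1,R)$. Also
$\|F(p_i)-f(p_i)\|\le C_0r$. Add the functions
$(1-2\|x-p_i\|/\delta_j)_+\,(f(p_i)-F(p_i))$, which have disjoint supports.
The result is $(1+2\varepsilon)$-Lipschitz and agrees with $f$ at each $p_i$.

Apply a cutoff around $p_1$ between the radii $1$ and $R$. This gives a map on all
of $X$. Then apply cutoffs around each $p_i$ between $R\delta_{j+1}$ and
$R^2\delta_{j+1}=\delta_j/4$, which make the map constant on
$B(p_i,R\delta_{j+1})$. It is now $(1+\varepsilon)^4$-Lipschitz. On each of these
balls insert the map given by induction for the cluster, cut off between
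$\delta_{j+1}$ and $R\delta_{j+1}$. The pieces fit continuously, and each has Lipschitz
constant at most $(1+\varepsilon)^{4m}$. \QED

\begin{theorem}\label{approx}
Let $\K$ be a Lipschitz theory for a definable norm, $G$ a ground formula with
constant parameters, and $\varepsilon>0$ rational. One can compute a formula
$\Gamma$ of real arithmetic such that, for all values of the parameters,
\[\K^\varepsilon\cup G\text{ is unsatisfiable}\ \Longrightarrow\ \Gamma\
  \Longrightarrow\ \K\cup G\text{ is unsatisfiable.}\]
\end{theorem}
\Proof Name the arguments in $G$ by $x_1,\dots,x_m$, and the values of
$(f_1,\dots,f_d)$ at them by $y_1,\dots,y_m$. Let $G_1$ be the resulting formula
of real arithmetic, including the congruence axioms. Let $\psi$ state that for all
$x_{m+1},\dots,x_{m+m^*}$ there are $y_{m+1},\dots,y_{m+m^*}$ with
$\|\Theta(y_i-y_j)\|_\infty\le\|x_i-x_j\|$ for all $i,j$. Every model of
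$\K\cup G$ satisfies $G_1\wedge\psi$. By Lemma~\ref{net}, every solution of
$G_1\wedge\psi$ extends to a model of $\K^\varepsilon\cup G$. Let $\Gamma$
state that $G_1\wedge\psi$ has no solution with the given parameters. \QED

\section{Conclusions}\label{conclusions}

For slope bounds on linear combinations of functions, hierarchical reasoning
applies to a family of gradient sets whenever any decision procedure does. This happens exactly
when the sets are boxes in a common coordinate system. For a modeler this means that
separate bounds on partial derivatives can be treated exactly. Euclidean
Lipschitz bounds on combinations of parameters can in general be treated only up to a
tolerance, which may be arbitrarily small.

Our undecidable theories have many function symbols, and we did not classify
individual theories. We do not know whether ground satisfiability is decidable
for the three axioms of Example~\ref{ex1}. We also do not know whether the extension
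problem is decidable for maps from $\ell_2^2$ to $\ell_1^d$. Finally,
Theorem~\ref{extension} classifies rational polyhedral domains only in the
plane. The classification in higher dimensions is open.

\begin{thebibliography}{99}

\bibitem{signal} F.~Becker, M.~Chapelle, J.~Durand-Lose, V.~Levorato, M.~Senot.
Abstract geometrical computation 8: Small machines, accumulations and
rationality. {\em J. Comput. Syst. Sci.} 97, 2018.

\bibitem{bc} V.~D.~Blondel, V.~Canterini. Undecidable problems for
probabilistic automata of fixed dimension. {\em Theory Comput. Syst.} 36, 2003.

\bibitem{bms} A.~R.~Bradley, Z.~Manna, H.~B.~Sipma. What's decidable about
arrays? In {\em Proc. VMCAI}, 2006.

\bibitem{buriola} G.~Buriola, D.~Cantone, G.~Cincotti, E.~G.~Omodeo,
G.~T.~Spart\`a. A decidable theory involving addition of differentiable real
functions. {\em Theoret. Comput. Sci.} 940, 2023.

\bibitem{fefferman} C.~Fefferman. The $C^m$ norm of a function with prescribed
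jets II. {\em Rev. Mat. Iberoam.} 25, 2009.

\bibitem{fk} C.~Fefferman, B.~Klartag. An example related to Whitney extension
with almost minimal $C^m$ norm. {\em Rev. Mat. Iberoam.} 25, 2009.

\bibitem{halpern} J.~Y.~Halpern. Presburger arithmetic with unary predicates is
$\Pi^1_1$ complete. {\em J. Symbolic Logic} 56, 1991.

\bibitem{hu} J.~E.~Hopcroft, J.~D.~Ullman. {\em Introduction to Automata
Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{tacas08} C.~Ihlemann, S.~Jacobs, V.~Sofronie-Stokkermans. On local
reasoning in verification. In {\em Proc. TACAS}, 2008.

\bibitem{john} F.~John. The Dirichlet problem for a hyperbolic equation.
{\em Amer. J. Math.} 63, 1941.

\bibitem{karlovitz} L.~A.~Karlovitz. The construction and application of
contractive retractions in 2-dimensional normed linear spaces.
{\em Indiana Univ. Math. J.} 22, 1972.

\bibitem{kirszbraun} M.~D.~Kirszbraun. \"Uber die zusammenziehende und
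Lipschitzsche Transformationen. {\em Fund. Math.} 22, 1934.

\bibitem{matiyasevich} Yu.~V.~Matiyasevich. {\em Hilbert's Tenth Problem}.
MIT Press, 1993.

\bibitem{mcshane} E.~J.~McShane. Extension of range of functions.
{\em Bull. Amer. Math. Soc.} 40, 1934.

\bibitem{pms} D.~Peuter, P.~Marohn, V.~Sofronie-Stokkermans. On the
verification of parametric systems. arXiv:2310.18069, 2023.

\bibitem{schoenbeck} S.~O.~Sch\"onbeck. Extension of nonlinear contractions.
{\em Bull. Amer. Math. Soc.} 72, 1966.

\bibitem{cade05} V.~Sofronie-Stokkermans. Hierarchic reasoning in local theory
extensions. In {\em Proc. CADE-20}, 2005.

\bibitem{ki08} V.~Sofronie-Stokkermans. Efficient hierarchical reasoning about
functions over numerical domains. In {\em Proc. KI}, 2008.

\bibitem{param} V.~Sofronie-Stokkermans. Parametric systems: Verification and
synthesis. arXiv:1910.05208, 2019.

\bibitem{tarski} A.~Tarski. {\em A Decision Method for Elementary Algebra and
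Geometry}. University of California Press, 1951.

\end{thebibliography}
\end{document}
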